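\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{assumption}{Assumption A}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\st}{st}

\title{The Matrix-Vector Complexity of Nonsmooth Composite\\ Convex Minimization in an Arbitrary Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

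\begin{abstract}
We determine how accurately a deterministic method can minimize $f(x)+g(Ax)$ from $k$ products with $A$ and $A^\top$, when distances and Lipschitz constants are measured in an arbitrary norm on $\R^n$. For every norm, the minimax error lies between $\delta_{k+1}$ and $2\delta_k$, where $\delta_k$ is a geometric quantity that we call the sequential width. For the worst norm, this error is $\min\{1,n/k^{3/2}\}$ up to logarithmic factors. Thus about $\min\{n,(n/\varepsilon)^{2/3}\}$ products are necessary and sufficient for accuracy $\varepsilon$. To our knowledge, this is the first bound that is sublinear in the dimension in every geometry. The algorithms use no prox-function. Instead, they let the center of the smoothing range over a growing subspace. Applied to the primal and dual variables together, the same idea reduces the smoothed gap at the rate $\widetilde{O}(nm/k^3)$ for any norms on $\R^n$ and $\R^m$, including for linearly constrained problems on unbounded domains.
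\end{abstract}

\section{Introduction}
This paper studies the complexity of the composite template
\begin{equation}\label{eq:primal}
P^\star:=\min_{x\in\R^n}\big\{P(x):=f(x)+g(Ax)\big\},
\end{equation}
where $f$ and $g$ are known proper, closed and convex functions, and $A\in\R^{m\times n}$ is available through matrix-vector products. The associated saddle function and dual objective are
\begin{equation}\label{eq:saddle}
\Phi(x,y):=f(x)+\ip{Ax,y}-g^*(y),\qquad D(y):=\inf_x\Phi(x,y).
\end{equation}

Nesterov \cite{Nes05} showed that the structure of \eqref{eq:primal} allows the rate $O(1/k)$, which subgradient methods cannot reach. His bound is proportional to $\sqrt{D_XD_Y}$, where $D_X$ and $D_Y$ are the ranges of strongly convex prox-functions on the two domains. Tran-Dinh, Fercoq and Cevher \cite{TFC} asked for the best guarantees available for \eqref{eq:primal} in full generality. By reducing a smoothed gap function, they replaced these prox-diameters with Euclidean distances to a solution and covered linear constraints.

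These guarantees depend on the geometry. On the cube, every prox-function that is $1$-strongly convex for the $\ell_\infty$-norm has range at least $n/2$. For general norms, John's ellipsoids turn the bounds of \cite{Nes05,TFC} into $\sqrt{nm}/k$, which says nothing until there have been enough products to read all of $A$. Black-box methods also need $\Omega(n)$ steps on the cube \cite{NY}. Sherman \cite{She17} overcame this obstacle for box-simplex games with a regularizer designed for that pair of sets.

We therefore ask: \emph{does the structure of \eqref{eq:primal} help in every geometry, and exactly how much does it help?}

\subsection{Our approach}
The answer combines three ideas.

\emph{Smoothing around a subspace.} In \cite{Nes05,TFC}, smoothing penalizes the distance to a center point $\dot x$. We let $\dot x$ range over the span of all vectors whose images under $A$ are known. The smoothed problem can then be solved without further products, and its residual is orthogonal to the whole span.

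\emph{A game of orthogonal cuts.} This orthogonality reduces \eqref{eq:primal} to a game that involves only the norm. One player names vectors, and the other answers with functionals that annihilate them. We also prove the converse reduction, so the game captures all that a deterministic method can gain from the structure.

\emph{Convex geometry.} We bound the value of the game by taking a section of the dual ball with small diameter and then following Steiner points. A product of sums of random polytopes shows that the bound is sharp up to logarithms.

\subsection{Our contributions}
Let $\Ec_k(X)$ be the minimax error after $k$ products with each of $A$ and $A^\top$ in the normed space $X$, when $g\circ A$ is $1$-Lipschitz and a solution lies in the unit ball.
\begin{itemize}
\item[(a)] (\emph{Every norm}) We prove that $\delta_{k+1}(X)\le\Ec_k(X)\le2\delta_k(X)$, where $\delta_k(X)$ is the value of the game (Theorem~\ref{th:char}).
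\item[(b)] (\emph{The worst norm}) For $k\le cn/\ln^2n$, we prove (Theorem~\ref{th:law})
\[
c\min\Big\{1,\frac{n}{k^{3/2}\sqrt{\ln n}}\Big\}\le\sup_{\dim X=n}\Ec_k(X)\le C\,\frac{n\ln^{3/2}n}{k^{3/2}}.
\]
The upper bound holds for all $m$. The lower bound holds with $m$ polynomial in $n$.
\item[(c)] (\emph{Smoothed gap reduction}) For arbitrary $f$, $g$ and norms, we make the smoothed gap nonpositive with smoothness parameters of order $\norm{A}nm/k^3$, up to logarithms (Theorem~\ref{th:gap}). For Euclidean norms the same scheme gives the order $\norm{A}/k$ of \cite{TFC}.
\item[(d)] (\emph{Special cases}) We obtain separate objective and feasibility bounds for linear constraints. We also show that the error on the cube is of order $\min\{1,\sqrt n/k\}$ up to logarithms. The cube, which is extremal for black-box methods, is therefore not extremal here.
\end{itemize}
We count only products with $A$ and $A^\top$ and make no claim about arithmetic cost. The lower bounds concern deterministic methods.

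\subsection{Paper organization}
Section~\ref{sec:width} defines the sequential width and states its estimates. Sections~\ref{sec:alg1} and~\ref{sec:alg2} present the two algorithms. Section~\ref{sec:lower} proves (a) and (b), Section~\ref{sec:special} treats special cases, and Section~\ref{sec:compare} discusses earlier work. The proofs of the lemmas are in the appendix.

\section{The sequential width and its properties}\label{sec:width}

\subsection{Basic notation}
Let $X=(\R^n,\norm{\cdot})$ have unit ball $B$, dual norm $\norm{\cdot}_*$ and dual ball $B_*$. For a compact convex set $K$, put $h_K(w):=\max_{x\in K}\ip{w,x}$ and $\omega(K):=(\E\,h_K(\xi)^2)^{1/2}$, where $\xi$ is a standard Gaussian vector. The letters $c$ and $C$ denote positive absolute constants whose values may change. The notation $\widetilde O$, $\widetilde\Omega$ hides logarithmic factors.

\subsection{Basic assumption and oracle model}
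Except in Section~\ref{sec:alg2} and Subsection~\ref{sec:constr}, we assume the following.

\begin{assumption}
The solution set of \eqref{eq:primal} is nonempty and bounded, $g$ is finite on $\R^m$, and $g\circ A$ is $M$-Lipschitz on $X$.
\end{assumption}

A \emph{method} is a deterministic procedure that knows the norm, $f$, $g$ and $M$. In each iteration it requests one product with $A$ and then one product with $A^\top$, at vectors of its choice. After $k$ iterations it returns a point $\bar x$. We define
\[
\Ec_k(X):=\inf_{\text{methods}}\ \sup_{(f,g,A)}\big(P(\bar x)-P^\star\big).
\]
The supremum is over all $m$ and all problems that satisfy Assumption A with $M=1$ and have a solution $x^\star\in B$.

\subsection{The game of orthogonal cuts}
Let $K,W\subset\R^n$ be symmetric convex bodies. A \emph{rule} of length $k$ specifies, for $t=1,\dots,k$, a vector $u_t\in\R^n$ as a function of $w_1,\dots,w_{t-1}$. A sequence $w_1,\dots,w_k\in W$ is \emph{admissible} for the rule if
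\[
\ip{w_t,u_s}=0\qquad\text{for all }s\le t.
\]
The \emph{margin} of the sequence is
\begin{equation}\label{eq:margin}
\max_{x\in K}\min_{t\le k}\ip{w_t,x}=\min\big\{h_K(\bar w)\mid\bar w\in\conv\{w_1,\dots,w_k\}\big\},
\end{equation}
where the equality is the minimax theorem. For $K=B$ and $W=B_*$, we define the \emph{sequential width}
\[
\delta_k(X):=\inf_{\text{rules}}\ \sup_{\text{admissible }(w_t)}\ \max_{x\in B}\min_{t\le k}\ip{w_t,x}.
\]
It measures how far from the origin, in the dual norm, an opponent can keep the convex hull of the $w_t$. It is at most $1$, is nonincreasing in $k$, and vanishes for $k\ge n$. The game is unchanged when $(K,W)$ is replaced by $(TK,T^{-\top}W)$ with $T$ invertible.

\subsection{Estimates of the width}
We use two classical results, both of which are presented in \cite{PisBook}.
\begin{itemize}
\item[(F1)] (Pajor and Tomczak-Jaegermann \cite{PT}.) For every symmetric convex body $W\subset\R^n$ and every $j\ge1$, there is a subspace $F$ of codimension at most $j$ such that $\norm{w}_2\le C\omega(W)/\sqrt j$ for all $w\in W\cap F$.
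\item[(F2)] (Figiel and Tomczak-Jaegermann \cite{FT}, Pisier \cite{Pis82}.) Every $n$-dimensional normed space has linear coordinates in which $\omega(B)\,\omega(B_*)\le Cn\ln(2n)$.
\end{itemize}

\begin{lemma}\label{le:steiner}
For all $K$, $W$ and $k\ge2$, there is a rule of length $k$ whose admissible sequences all have margin at most $C\,\omega(K)\,\omega(W)\sqrt{\ln(2k)}/k^{3/2}$.
\end{lemma}

Combining this with (F2) gives the rules used by our algorithms. For a suitable absolute constant $C_1$, put
\begin{equation}\label{eq:eps}
\epsilon_k(d):=C_1\,\frac{d\ln(2d)\sqrt{\ln(2k)}}{k^{3/2}}.
\end{equation}

\begin{lemma}\label{le:rules}
Let $X$ and $Y$ be normed spaces of dimensions $n$ and $m$, and let $k\ge2$.
\begin{itemize}
\item[(a)] We have $\delta_k(X)\le\epsilon_k(n)$.
\item[(b)] Let $W\subset\R^n\times\R^m$ be the product of the two dual balls. There is a rule of length $k$ for which every admissible sequence has a convex combination $(\bar w',\bar w'')$ with $\norm{\bar w'}_*\le\epsilon_k(n)$ and $\norm{\bar w''}_*\le\epsilon_k(m)$.
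\end{itemize}
\end{lemma}

The next lemma shows that no rule improves on part (a) by more than logarithms for all norms.

\begin{lemma}\label{le:hard}
There are constants $k_0$ and $c$ such that, whenever $k_0\le k\le cn/\ln^2n$, some polyhedral norm on $\R^n$ satisfies $\delta_k(X)\ge c\min\{1,n/(k^{3/2}\sqrt{\ln n})\}$.
\end{lemma}

\section{The subspace smoothing algorithm}\label{sec:alg1}

\subsection{The method}
Fix $\lambda>M$, and suppose that $A$ is known on a subspace $V$. Consider
\begin{equation}\label{eq:sub1}
\theta(V):=\min_{x\in\R^n,\ \dot x\in V}\big\{f(x)+g(A\dot x)+\lambda\norm{x-\dot x}\big\}.
\end{equation}
This convex problem and its optimality conditions involve only known data.

\begin{lemma}\label{le:sub1}
Problem \eqref{eq:sub1} has a solution $(\hat x,\dot x)$, and $P(\hat x)\le\theta(V)$. Its optimality conditions provide $s\in\partial f(\hat x)$ and $y\in\partial g(A\dot x)$ such that $w:=-(s+A^\top y)/(\lambda+M)$ lies in $B_*\cap V^\perp$ and
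\begin{equation}\label{eq:cut1}
\Phi(x,y)\ge\theta(V)-(\lambda+M)\ip{w,x}\qquad\text{for all }x\in\R^n.
\end{equation}
\end{lemma}

\begin{algo}[Subspace smoothing]\label{alg:1}
Choose $\lambda>M$ and a rule of length $k$. For $t=1,\dots,k$:
\begin{enumerate}
\item Obtain $u_t$ from the rule, compute $Au_t$, and set $V_t:=\spn\{u_1,\dots,u_t\}$.
\item Solve \eqref{eq:sub1} with $V=V_t$ to get $\hat x_t$, $s_t$ and $y_t$.
\item Compute $A^\top y_t$, and pass $w_t:=-(s_t+A^\top y_t)/(\lambda+M)$ to the rule.
\end{enumerate}
Let $\bar w=\sum_t\alpha_tw_t$ be a convex combination of least dual norm. Return $\bar x:=\hat x_k$ and $\bar y:=\sum_t\alpha_ty_t$.
\end{algo}

The primal output is the last iterate. The algorithm needs no bound on $\norm{x^\star}$ and no norm on $\R^m$.

\subsection{Convergence analysis}
\begin{theorem}\label{th:alg1}
Suppose that all sequences admissible for the chosen rule have margin at most $\delta$, with $K=B$ and $W=B_*$. Then Algorithm~\ref{alg:1} satisfies
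\[
P(\bar x)-\Phi(x,\bar y)\le(\lambda+M)\,\delta\,\norm{x}\qquad\text{for all }x\in\R^n.
\]
In particular, $P(\bar x)-P^\star\le(\lambda+M)\delta\norm{x^\star}$. If $\dom f\subseteq RB$, then also $P(\bar x)-D(\bar y)\le(\lambda+M)\delta R$.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:sub1} the sequence $(w_t)$ is admissible, so $\norm{\bar w}_*\le\delta$ by \eqref{eq:margin}. The subspaces increase, hence $\theta(V_t)\ge\theta(V_k)\ge P(\bar x)$. Concavity of $\Phi(x,\cdot)$ and \eqref{eq:cut1} give
\[
\Phi(x,\bar y)\ge\sum_t\alpha_t\Phi(x,y_t)\ge P(\bar x)-(\lambda+M)\ip{\bar w,x}.
\]
The other two claims follow from $\Phi(x^\star,\bar y)\le P^\star$ and from \eqref{eq:saddle}.
\end{proof}

If $\dom f$ and $\dom g^*$ are both bounded, the theorem also applies to the dual problem. The dimension in Lemma~\ref{le:rules}(a) may then be taken to be $\min\{n,m\}$.

\section{The primal-dual subspace gap reduction method}\label{sec:alg2}
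In this section $f$ and $g$ are arbitrary proper, closed and convex functions. Both $\R^n$ and $\R^m$ carry arbitrary norms, and $\norm{A}:=\max\{\ip{Ax,y}\mid\norm{x}\le1,\norm{y}\le1\}$. We use the smoothed gap of \cite{TFC}, with squared norms in place of prox-functions:
\[
G_{\gamma\beta}(\bar x,\bar y):=\sup_{x\in\dom f,\ y\in\dom g^*}\Big\{\Phi(\bar x,y)-\Phi(x,\bar y)-\frac\gamma2\norm{x}^2-\frac\beta2\norm{y}^2\Big\}.
\]
These squared norms need not be smooth or strongly convex.

\subsection{The method}
Call a rule on $\R^n\times\R^m$ \emph{$(\epsilon',\epsilon'')$-accurate} if it has the property in Lemma~\ref{le:rules}(b) with the bounds $\epsilon',\epsilon''>0$. Given such a rule, choose $\gamma,\beta>0$ with
\begin{equation}\label{eq:param}
\sqrt{\gamma\beta}\ge4\norm{A}\epsilon'\epsilon'',\qquad\text{and set}\quad\hat\gamma:=\frac{\gamma}{4(\epsilon')^2},\quad\hat\beta:=\frac{\beta}{4(\epsilon'')^2}.
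\end{equation}
Thus $\hat\gamma\hat\beta\ge\norm{A}^2$. Let $\varphi:=f+\frac\gamma4\norm{\cdot}^2$, $\psi:=g^*+\frac\beta4\norm{\cdot}^2$ and $\tilde\Phi(x,y):=\varphi(x)+\ip{Ax,y}-\psi(y)$.

Suppose that $A$ is known on a subspace $V$ and $A^\top$ on a subspace $U$. Then the following problem involves only known data:
\begin{equation}\label{eq:sub2}
\min_{x,\ \dot x\in V}\ \max_{y,\ \dot y\in U}\Big\{\varphi(x)+\frac{\hat\gamma}2\norm{x-\dot x}^2+\ip{A\dot x,y}+\ip{x-\dot x,A^\top\dot y}-\psi(y)-\frac{\hat\beta}2\norm{y-\dot y}^2\Big\}.
\end{equation}

\begin{lemma}\label{le:sub2}
Problem \eqref{eq:sub2} has a saddle point $(\hat x,\dot x,\hat y,\dot y)$. Put $\rho:=(\hat\gamma\norm{\hat x-\dot x}^2+\hat\beta\norm{\hat y-\dot y}^2)^{1/2}$. One further product with each of $A$ and $A^\top$ yields $w'\perp V$ and $w''\perp U$, both of dual norm at most $1$, such that for all $x\in\dom f$ and $y\in\dom g^*$,
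\begin{equation}\label{eq:cut2}
\tilde\Phi(\hat x,y)-\tilde\Phi(x,\hat y)\le-\rho^2+\sqrt2\,\rho\Big(\sqrt{\hat\gamma}\,\ip{w',x}+\sqrt{\hat\beta}\,\ip{w'',y}\Big).
\end{equation}
\end{lemma}

\begin{algo}[Subspace gap reduction]\label{alg:2}
Choose an $(\epsilon',\epsilon'')$-accurate rule of length $k$ and parameters as in \eqref{eq:param}. For $t=1,\dots,k$:
\begin{enumerate}
\item Obtain $(u_t',u_t'')$ from the rule, and compute $Au_t'$ and $A^\top u_t''$.
\item Solve \eqref{eq:sub2} with $V=\spn\{u_1',\dots,u_t'\}$ and $U=\spn\{u_1'',\dots,u_t''\}$ to get $\hat x_t$, $\hat y_t$ and $\rho_t$. If $\rho_t=0$, return $(\hat x_t,\hat y_t)$.
\item Compute $(w_t',w_t'')$ as in Lemma~\ref{le:sub2}, and pass it to the rule.
\end{enumerate}
Let $(\alpha_t)$ be the convex weights provided by the accuracy of the rule. Return the average $(\bar x,\bar y)$ of the points $(\hat x_t,\hat y_t)$ with weights proportional to $\alpha_t/\rho_t$.
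\end{algo}

\subsection{Convergence analysis}
\begin{theorem}\label{th:gap}
Algorithm~\ref{alg:2} uses at most $2k$ products with each of $A$ and $A^\top$, and its output satisfies $G_{\gamma\beta}(\bar x,\bar y)\le0$. In particular, for any two norms and any $k\ge2$, this can be achieved whenever
\[
\sqrt{\gamma\beta}\ge4\norm{A}\,\epsilon_k(n)\,\epsilon_k(m)=\widetilde O\Big(\norm{A}\frac{nm}{k^3}\Big).
\]
\end{theorem}

\begin{proof}
Fix $x$ and $y$. Suppose first that all $\rho_t$ are positive, and put $S:=\sum_t\alpha_t/\rho_t$ and $\Xi:=\sqrt{\hat\gamma}\,\epsilon'\norm{x}+\sqrt{\hat\beta}\,\epsilon''\norm{y}$. The Cauchy--Schwarz inequality gives $\sum_t\alpha_t\rho_t\ge1/S$. Averaging \eqref{eq:cut2} with the weights $\alpha_t/(S\rho_t)$, and using that $\tilde\Phi$ is convex-concave, we obtain
\[
\tilde\Phi(\bar x,y)-\tilde\Phi(x,\bar y)\le-\frac1{S^2}+\frac{\sqrt2\,\Xi}{S}\le\frac{\Xi^2}2\le\frac\gamma4\norm{x}^2+\frac\beta4\norm{y}^2.
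\]
If the algorithm stops with $\rho_t=0$, the left-hand side is nonpositive by \eqref{eq:cut2}. In both cases, the definition of $\tilde\Phi$ shows that $\Phi(\bar x,y)-\Phi(x,\bar y)$ exceeds the left-hand side by at most $\frac\gamma4\norm{x}^2+\frac\beta4\norm{y}^2$. Hence $G_{\gamma\beta}(\bar x,\bar y)\le0$. The last claim follows from Lemma~\ref{le:rules}(b).
\end{proof}

If the domains of $f$ and $g^*$ lie in balls of radii $R_x$ and $R_y$ about the origin, take equality in \eqref{eq:param} and $\gamma R_x^2=\beta R_y^2$. This gives $P(\bar x)-D(\bar y)\le4\norm{A}R_xR_y\epsilon'\epsilon''$.

\section{Lower bounds and the optimal rates}\label{sec:lower}
The following lemma is the converse of Theorem~\ref{th:alg1}.

\begin{lemma}\label{le:reduction}
Let $X$ be any normed space of finite dimension, $k\ge1$ and $\eta\in(0,1)$. There are $m\le(2k/\eta)^C$ and a maximum $g$ of finitely many linear functions on $\R^m$ with the following property. Let $f$ be the indicator of $B$. For every method, there is a matrix $A$ such that $g\circ A$ is $1$-Lipschitz and the output after $k$ iterations satisfies $P(\bar x)-P^\star\ge\delta_{k+1}(X)-4\eta$.
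\end{lemma}

We can now prove the two main results.

\begin{theorem}\label{th:char}
For every finite-dimensional normed space $X$ and every $k\ge1$,
\[
\delta_{k+1}(X)\le\Ec_k(X)\le2\,\delta_k(X).
\]
\end{theorem}

\begin{proof}
For the lower bound, let $\eta\downarrow0$ in Lemma~\ref{le:reduction}. For the upper bound, apply Theorem~\ref{th:alg1} with $M=1$, and let $\lambda\downarrow1$ and $\delta\downarrow\delta_k(X)$.
\end{proof}

\begin{theorem}\label{th:law}
Let $n\ge2$. Every $n$-dimensional normed space satisfies
\[
\Ec_k(X)\le C\,\frac{n\ln^{3/2}n}{k^{3/2}}\qquad\text{for all }k\ge1.
\]
For every $1\le k\le cn/\ln^2n$, some $n$-dimensional normed space satisfies
\[
\Ec_k(X)\ge c\min\Big\{1,\frac{n}{k^{3/2}\sqrt{\ln n}}\Big\},
\]
even when only problems with $m\le n^C$ are allowed. Consequently, for $\varepsilon\le c$, the number of iterations needed for accuracy $\varepsilon$ in the worst norm is $\min\{n,(n/\varepsilon)^{2/3}\}$ up to powers of $\ln n$.
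\end{theorem}

\begin{proof}
For $2\le k<n$, the upper bound follows from Theorem~\ref{th:char} and Lemma~\ref{le:rules}(a). The other values of $k$ are covered by $\delta_1\le1$ and $\delta_n=0$. For the lower bound, decrease $c$ if necessary and apply Lemma~\ref{le:hard} with $\max\{k+1,k_0\}$ in place of $k$. Then use the monotonicity of the width and Lemma~\ref{le:reduction} with $\eta=\delta_{k+1}(X)/8\ge c/n$. Solving both bounds for $k$ gives the last statement.
\end{proof}

\section{Special instances of the framework}\label{sec:special}

\subsection{Linear constraints}\label{sec:constr}
Let $g$ be the indicator of $\{b\}$, so that \eqref{eq:primal} reads $f^\star=\min\{f(x)\mid Ax=b\}$. The following bounds extend those of \cite{TFC} to arbitrary norms.

\begin{corollary}
If $(x^\star,y^\star)$ is a saddle point of $\Phi$, then the output of Algorithm~\ref{alg:2} satisfies
\[
-\norm{y^\star}\,\norm{A\bar x-b}_*\le f(\bar x)-f^\star\le\frac\gamma2\norm{x^\star}^2,\qquad
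\norm{A\bar x-b}_*\le2\beta\norm{y^\star}+\sqrt{\gamma\beta}\,\norm{x^\star}.
\]
\end{corollary}

\begin{proof}
The first inequality follows from the saddle point property. Taking $x=x^\star$ in $G_{\gamma\beta}(\bar x,\bar y)\le0$ and maximizing over $y$ gives
\[
f(\bar x)-f^\star+\frac1{2\beta}\norm{A\bar x-b}_*^2\le\frac\gamma2\norm{x^\star}^2.
\]
This implies the second inequality. Combining it with the first gives a quadratic inequality for $\norm{A\bar x-b}_*$, which yields the third.
\end{proof}

\subsection{Euclidean norms}
The rule $u_1=0$, $u_t=w_{t-1}$ makes the $w_t$ mutually orthogonal, so their average has norm at most $1/\sqrt k$. If $k\le n/2$, an opponent can answer any rule with an orthonormal sequence. Hence $\delta_k(\ell_2^n)=1/\sqrt k$ in this range. On a product of Euclidean spaces, the same rule is $(\sqrt{2/k},\sqrt{2/k})$-accurate. Condition \eqref{eq:param} becomes $\sqrt{\gamma\beta}\ge8\norm{A}/k$, so the classical rate $1/k$ appears as the product of two widths.

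\subsection{The cube and the spectral ball}
For these two bodies, the Euclidean rule preceded by the subspace of (F1) already improves on Theorem~\ref{th:law}. The proof is in Appendix~\ref{ap:cube}.

\begin{proposition}\label{pr:cube}
For $2\le k\le n/4$,
\[
\frac{c}{\sqrt{\ln n}}\min\Big\{1,\frac{\sqrt n}k\Big\}\le\delta_k(\ell_\infty^n)\le C\,\frac{\sqrt{n\ln n}}k.
\]
For $d\times d$ matrices with the spectral norm, $\delta_k\le Cd/k$ for all $k\ge2$.
\end{proposition}

\section{A comparison between our results and existing methods}\label{sec:compare}
Table~\ref{tb:compare} lists guarantees that are valid for every pair of norms.

\begin{table}[ht]
\centering
\caption{Bounds for arbitrary norms, when both domains lie in the unit balls, $\norm{A}\le1$ and $m\ge n$.}\label{tb:compare}
\medskip
\begin{tabular}{|l|c|c|}\hline
Method & Error & Iterations for fixed accuracy\\\hline
Mirror descent \cite{NY} & $O(\sqrt{n/k})$ & $O(n)$\\
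Center of gravity \cite{NY} & $O(e^{-ck/n})$ & $O(n)$\\
Smoothing, gap reduction \cite{Nes05,TFC} & $O(\sqrt{nm}/k)$ & $O(\sqrt{nm})$\\
Algorithm~\ref{alg:1} & $\widetilde O(n/k^{3/2})$ & $\widetilde O(n^{2/3})$\\
Algorithm~\ref{alg:2} & $\widetilde O(nm/k^3)$ & $\widetilde O((nm)^{1/3})$\\
Lower bound, $m\ge n^C$ & Theorem~\ref{th:law} & $\widetilde\Omega(n^{2/3})$\\\hline
\end{tabular}
\end{table}

\paragraph{Particular geometries.}
Much better bounds are known for particular pairs of domains. Ouyang and Xu \cite{OX} proved that $1/k$ is the optimal dimension-free rate for Euclidean norms. Sherman \cite{She17} and Jambulapati and Tian \cite{JT} solve box-simplex games in $\widetilde O(1/\varepsilon)$ iterations, using also products with the entrywise absolute value of $A$. Karmarkar, O'Carroll and Sidford \cite{KOS} solve simplex-simplex and ball-simplex games with $\widetilde O(\varepsilon^{-2/3})$ products, matching lower bounds of Kornowski and Shamir \cite{KS}. They also keep the known part of $A$ inside their subproblems. All of these results prescribe both domains, whereas ours prescribe neither.

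\paragraph{Sources of the upper bounds.}
Minimization over a growing subspace, followed by the choice of an orthogonal subgradient, is the greedy method studied by Drori and Teboulle's school, in the form given by Drori and Taylor \cite{DT}. Here the subspace is selected by the rule, and Theorem~\ref{th:char} shows that this scheme is optimal for every norm. The final averaging is an accuracy certificate in the sense of \cite{NOR}. The estimate for the movement of Steiner points in Lemma~\ref{le:steiner} is adapted from work on nested convex body chasing \cite{BKLLS}. A related sequential quantity, without the orthogonality constraint, is used in \cite{BGMM} to bound black-box complexity.

\paragraph{Sources of the lower bounds.}
Lemma~\ref{le:reduction} uses a resisting oracle \cite{NY} with a telescoping matrix of the kind used in \cite{KS}. We add a dual domain made of partial sums along a tree, which preserves the entire margin. The random polytopes in Lemma~\ref{le:hard} follow Gluskin \cite{Glu}. Their robustness under quotients is in the spirit of the saturation results of \cite{ST}.

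\paragraph{Remaining questions.}
We have not determined the optimal exponent for randomized methods. We also do not know whether Theorem~\ref{th:gap} is sharp when $m$ is comparable to $n$, because our lower bound uses a larger $m$.

\appendix
\section{The proof of theoretical results}

\subsection{The proof of Lemma~\ref{le:steiner}: Sections and Steiner points}
For a nonempty compact convex set $Q$, the Steiner point is
\[
\st(Q):=\E\,[\xi\,h_Q(\xi)]=\E\,\nabla h_Q(\xi).
\]
The equality is Gaussian integration by parts. Since $\nabla h_Q\in Q$ almost everywhere, we have $\st(Q)\in Q$.

Let $j:=\lfloor k/2\rfloor$. Take $F$ from (F1), and let $r:=C\omega(W)/\sqrt j$ be the bound given there. The rule first names vectors $u_1,\dots,u_j$ that span $F^\perp$. Every later admissible $w_t$ then lies in $W\cap F$, so $\norm{w_t}_2\le r$.

Put $\tau:=10\,r\,\omega(K)\sqrt{\ln(2k)}/k$ and $K_j:=K$. For $t>j$, let
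\[
u_t:=\st(K_{t-1}),\qquad K_t:=\{x\in K_{t-1}\mid\ip{w_t,x}\ge\tau\},
\]
with $u_t:=0$ if $K_{t-1}$ is empty. It suffices to show that $K_k$ is empty, since then the margin is less than $\tau$.

Suppose that $K_k\neq\emptyset$. For $t>j$ we have $\ip{w_t,\st(K_t)}\ge\tau$ and $\ip{w_t,\st(K_{t-1})}=0$. The functions $h_{K_t}$ decrease with $t$, and $h_K-h_{K_k}\le2h_K$ by the symmetry of $K$. Therefore
\[
(k-j)\tau\le\E\sum_{t>j}\ip{w_t,\xi}\big(h_{K_t}-h_{K_{t-1}}\big)(\xi)\le2\,\E\Big[h_K(\xi)\max_{t>j}|\ip{w_t,\xi}|\Big].
\]
The vectors $w_t$ do not depend on $\xi$, so $\E\max_{t>j}\ip{w_t,\xi}^2\le4r^2\ln(2k)$. By the Cauchy--Schwarz inequality, the right-hand side is at most $4r\,\omega(K)\sqrt{\ln(2k)}=2k\tau/5$. This contradicts $k-j\ge k/2$. \qed

\subsection{The proof of Lemma~\ref{le:rules}: Choice of coordinates}
Part (a) is Lemma~\ref{le:steiner} in the coordinates of (F2). For part (b), use such coordinates in both spaces, and scale them so that each dual ball has $\omega=1$. With $B_X$ and $B_Y$ the two unit balls, let
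\[
K:=\frac{B_X}{n\ln(2n)}\times\frac{B_Y}{m\ln(2m)}.
\]
Then $\omega(W)\le2$ and $\omega(K)\le C$. Lemma~\ref{le:steiner} and \eqref{eq:margin} give a convex combination with
\[
\frac{\norm{\bar w'}_*}{n\ln(2n)}+\frac{\norm{\bar w''}_*}{m\ln(2m)}\le C_1\frac{\sqrt{\ln(2k)}}{k^{3/2}}.\eqno\qed
\]

\subsection{The proof of Lemma~\ref{le:hard}: A norm of nearly maximal width}
\emph{Step 1: sets that survive every projection.} Let $d$ be sufficiently large, $1\le J\le d$ and $\mu:=7\sqrt{(\ln d)/d}$. We claim that there are finite spanning sets $\Cc_1,\dots,\Cc_J$ of Euclidean unit vectors in $\R^d$ with the following property. For every orthogonal projector $\Pi$ of rank at least $d/2$ and every $j$, some $p\in\Cc_j$ satisfies
\begin{equation}\label{eq:code}
\ip{\Pi p,p}\ge\frac14\qquad\text{and}\qquad|\ip{\Pi p,p'}|\le\mu\quad\text{for all }p'\in\bigcup_{i\ne j}\Cc_i.
\end{equation}

Let each set consist of $d^3$ independent uniform points of the sphere. Such a set spans $\R^d$ almost surely. Fix $\Pi$ and $j$, and condition on the sets other than $\Cc_j$. For $p\in\Cc_j$, the variable $\ip{\Pi p,p}$ lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/3$ with probability at least $1/4$. For each of the at most $d^4$ vectors $p'$, the spherical tail bound gives
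\[
\Pr\big(|\ip{p,\Pi p'}|>\mu/2\big)\le2e^{-d\mu^2/8}\le2d^{-6}.
\]
Hence, independently and with probability at least $1/5$, each $p\in\Cc_j$ satisfies \eqref{eq:code} with the stronger constants $1/3$ and $\mu/2$. The probability that none does is at most $(4/5)^{d^3}$.

The set of projectors of rank at least $d/2$ contains a $(1/d)$-net for the operator norm with at most $(3d)^{d^2}$ elements. For large $d$ we have $d\,(3d)^{d^2}(4/5)^{d^3}<1$. Thus some choice of the sets works for all $j$ and all projectors in the net. Passing to a general projector changes each inner product by at most $1/d$, which proves the claim.

\emph{Step 2: the norm.} Put $d:=4k$, $\ell:=\lfloor n/d\rfloor\ge n/(8k)$ and $J:=\lceil k/\ell\rceil$. Then
\begin{equation}\label{eq:J}
J\le k\qquad\text{and}\qquad J\le1+8k^2/n.
\end{equation}
Define the Minkowski sum $Z:=\sum_{j=1}^J\conv(\pm\Cc_j)\subset\R^d$, and take
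\[
B:=Z^\ell\times[-1,1]^{n-\ell d}
\]
as the unit ball. A vector $w$ supported in one of the $\ell$ blocks has $\norm{w}_*=\sum_j\max_{p\in\Cc_j}|\ip{w,p}|$.

\emph{Step 3: the opponent.} Fix a rule. Since $\ell J\ge k$, we can assign to the rounds $t=1,\dots,k$ distinct pairs consisting of a block and an index $j(t)\le J$. We regard vectors of a block as vectors of $\R^n$.

In round $t$, work in the assigned block. Let $\Pi_t$ project onto the orthogonal complement of the components of $u_1,\dots,u_t$ in this block and of the vectors $p_s$ previously chosen in it. Its rank is at least $d-k-J\ge d/2$. Choose $p_t\in\Cc_{j(t)}$ satisfying \eqref{eq:code} for $\Pi_t$. Then draw an independent uniform sign $\sigma_t$, and answer
\[
w_t:=\frac{\sigma_t\Pi_tp_t}{1+J\mu}.
\]
By \eqref{eq:code}, $\norm{w_t}_*\le1$, so the sequence is admissible.

The point $x:=\sum_t\sigma_tp_t$ lies in $B$. Vectors $p_s$ from other blocks or from earlier rounds are orthogonal to $w_t$. Consequently,
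\[
(1+J\mu)\ip{w_t,x}\ge\frac14+\sum_{s}\sigma_s\sigma_t\ip{\Pi_tp_t,p_s},
\]
where $s$ runs over the later rounds in the same block. Each $p_s$ is chosen before $\sigma_s$ is drawn. The sum is therefore a martingale with at most $J$ increments, each bounded by $\mu$. By Azuma's inequality, it is below $-1/8$ with probability at most $\exp(-1/(128J\mu^2))$. By \eqref{eq:J},
\[
J\mu^2\ln k\le\frac{49\ln^2(4k)}{4k}+\frac{98k\ln^2(4k)}n<\frac1{128}
\]
when $k_0$ is large and $c$ is small. That probability is then less than $1/k$. Hence, for some choice of signs, $\ip{w_t,x}\ge1/(8(1+J\mu))$ for all $t$. Finally, \eqref{eq:J} and $\mu\le1$ give $J\mu\le1+28k^{3/2}\sqrt{\ln n}/n$. \qed

\subsection{The proof of Lemma~\ref{le:sub1}: The primal subproblem}
The objective of \eqref{eq:sub1} is at least $P(x)+(\lambda-M)\norm{x-\dot x}$. The function $P$ has bounded level sets by Assumption A. Hence a minimizer $(\hat x,\dot x)$ exists, and $P(\hat x)\le\theta(V)$.

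The last two terms of the objective are finite everywhere, so the sum rule for subdifferentials applies. It gives $s\in\partial f(\hat x)$ and $y\in\partial g(A\dot x)$ with
\[
\norm{s}_*\le\lambda,\qquad\ip{s,\dot x-\hat x}=\lambda\norm{\hat x-\dot x},\qquad s+A^\top y\perp V.
\]
Since $A^\top y$ is a subgradient of $g\circ A$, we have $\norm{A^\top y}_*\le M$. Thus $w\in B_*\cap V^\perp$. The subgradient inequality for $f$ and the identity $g^*(y)=\ip{A\dot x,y}-g(A\dot x)$ give
\[
\Phi(x,y)\ge f(\hat x)+\ip{s,x-\hat x}+g(A\dot x)+\ip{A^\top y,x-\dot x}=\theta(V)+\ip{s+A^\top y,x-\dot x}.
\]
As $\dot x\in V$, this is \eqref{eq:cut1}. \qed

\subsection{The proof of Lemma~\ref{le:sub2}: The primal-dual subproblem}
The objective of \eqref{eq:sub2} has the form $F_1(x,\dot x)+(\text{bilinear term})-F_2(y,\dot y)$. Both $F_1$ and $F_2$ are proper, closed and convex, and grow at least quadratically. Their conjugates are therefore finite everywhere, and Fenchel duality provides a saddle point.

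Let $a:=\hat x-\dot x$ and $b:=\hat y-\dot y$. The optimality conditions give subgradients $a^*$ and $b^*$ of $\frac12\norm{\cdot}^2$ at $a$ and $b$ such that
\begin{align*}
r'&:=A^\top b-\hat\gamma a^*\in\partial\varphi(\hat x)+A^\top\hat y,&r'&\perp V,\\
r''&:=-Aa-\hat\beta b^*\in\partial\psi(\hat y)-A\hat x,&r''&\perp U.
\end{align*}
The inclusions express optimality in $x$ and $y$, and the orthogonality relations express optimality in $\dot x$ and $\dot y$. Only $Aa$ and $A^\top b$ remain to be computed.

We have $\norm{a^*}_*=\norm{a}$ and $\ip{a^*,a}=\norm{a}^2$, and likewise for $b$. Hence
\[
\ip{r',\hat x}+\ip{r'',\hat y}=\ip{r',a}+\ip{r'',b}=-\rho^2.
\]
The two subgradient inequalities now give
\[
\tilde\Phi(\hat x,y)-\tilde\Phi(x,\hat y)\le\ip{r',\hat x-x}+\ip{r'',\hat y-y}=-\rho^2-\ip{r',x}-\ip{r'',y}.
\]
Since $\norm{A}^2\le\hat\gamma\hat\beta$, both $\norm{r'}_*/\sqrt{\hat\gamma}$ and $\norm{r''}_*/\sqrt{\hat\beta}$ are at most $\sqrt{\hat\gamma}\norm{a}+\sqrt{\hat\beta}\norm{b}\le\sqrt2\rho$. If $\rho>0$, take $w':=-r'/(\rho\sqrt{2\hat\gamma})$ and $w'':=-r''/(\rho\sqrt{2\hat\beta})$. If $\rho=0$, both residuals vanish, and we take $w'=0$ and $w''=0$. \qed

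\subsection{The proof of Lemma~\ref{le:reduction}: Every method defines a rule}
\emph{Step 1: the function $g$.} Let $L:=k+1$, $N:=\lceil36L^5/\eta^2\rceil$ and $m:=\lceil5N^2L\ln N\rceil$. Consider the complete $N$-ary tree with levels $1,\dots,L$, which has at most $N^L$ nodes. Assign to each node $\nu$ a Euclidean unit vector $e_\nu\in\R^m$ so that $|\ip{e_\nu,e_{\nu'}}|\le1/N$ for $\nu\ne\nu'$. Normalized random sign vectors have this property with positive probability, because each pair fails with probability at most $2e^{-m/(2N^2)}$.

Let $v_\nu$ be the sum of these vectors along the path from the root to $\nu$, so that $\norm{v_\nu}_2\le L$. Define
\[
g_0(z):=\max_\nu\ip{v_\nu,z},\qquad g:=\frac{g_0}{1+\eta}.
\]

\emph{Step 2: the simulation.} Fix a method and put $w_0:=0$. For $t\le k$, let $u_t$ and $y_t$ be the vectors that it submits to $A$ and $A^\top$ in iteration $t$. Let $u_L$ be its output. Once $u_t$ is known, we receive some $w_t\in B_*$ orthogonal to $u_1,\dots,u_t$.

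Let $Q_t$ be the orthogonal projector onto $\spn\{y_1,\dots,y_{t-1}\}$. Let $\nu_1$ be the root. For $t\ge2$, let $\nu_t$ be the first child $\nu$ of $\nu_{t-1}$ that minimizes $\norm{Q_te_\nu}_2$. The Gram matrix of the $N$ children has norm at most $2$, so the sum of $\norm{Q_te_\nu}_2^2$ over them is at most $2L$. Thus $\norm{Q_te_{\nu_t}}_2\le\sqrt{2L/N}$. Set
\[
q_t:=e_{\nu_t}-Q_te_{\nu_t},\qquad A_t:=\sum_{s=1}^tq_s(w_{s-1}-w_s)^\top,
\]
and answer both requests of iteration $t$ with the matrix $A_t$.

For $s>t$, we have $q_s\perp y_t$ and $w_{s-1},w_s\perp u_t$. All answers therefore agree with the final matrix $A:=A_L$. Moreover, $u_t$ is a function of $w_1,\dots,w_{t-1}$, so the simulation is a rule of length $L$. By the definition of the width, we can choose an admissible sequence with margin at least $\delta_L(X)-\eta$.

\emph{Step 3: the resulting problem.} Fix a node $\nu$, and let $s\ge1$ be the largest index such that $\nu_s$ lies on the path from the root to $\nu$. For every $t\le L$,
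\[
\big|\ip{q_t,v_\nu}-\mathbf 1_{\{t\le s\}}\big|\le\frac LN+L\sqrt{\frac{2L}N}\le\frac{3L^{3/2}}{\sqrt N}.
\]
Since $\sum_{t\le s}(w_{t-1}-w_t)=-w_s$ and $\norm{w_{t-1}-w_t}_*\le2$, it follows that
\[
\norm{A^\top v_\nu+w_s}_*\le\frac{6L^{5/2}}{\sqrt N}\le\eta.
\]
Every value $s\in\{1,\dots,L\}$ occurs, namely for $\nu=\nu_s$. Therefore $g\circ A$ is $1$-Lipschitz, and
\[
\Big|g_0(Ax)+\min_{s\le L}\ip{w_s,x}\Big|\le\eta\qquad\text{for all }x\in B.
\]
If $u_L\notin B$, the error is infinite. Otherwise $\ip{w_L,u_L}=0$ gives $g_0(Au_L)\ge-\eta$, while $\min_{x\in B}g_0(Ax)\le-\delta_L(X)+2\eta$. The error is thus at least $(\delta_L(X)-3\eta)/(1+\eta)\ge\delta_L(X)-4\eta$. \qed

\subsection{The proof of Proposition~\ref{pr:cube}: The cube and the spectral ball}\label{ap:cube}
\emph{Upper bounds.} Suppose that $B$ lies in the Euclidean ball of radius $R$. Let $j:=\lfloor k/2\rfloor$, let $u_1,\dots,u_j$ span $F^\perp$ with $F$ from (F1), and take $u_t:=w_{t-1}$ afterwards. Then $w_{j+1},\dots,w_k$ are mutually orthogonal and have Euclidean norm at most $C\omega(B_*)/\sqrt j$. Their average has dual norm at most $CR\,\omega(B_*)/k$. For the cube, $R=\sqrt n$ and $\omega(B_*)\le C\sqrt{\ln n}$. For the spectral ball, $R=\sqrt d$ and $\omega(B_*)\le C\sqrt d$.

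\emph{Lower bound.} Use blocks of size $d=4k$, the assignment of rounds and the projectors $\Pi_t$ from the proof of Lemma~\ref{le:hard}. Now take $p_t:=\Pi_t\xi_t$ with a fresh standard Gaussian vector $\xi_t$, and answer $w_t:=p_t/\norm{p_t}_1$. The $p_t$ are mutually orthogonal, so $x:=\sum_tp_t$ satisfies
\[
\ip{w_t,x}=\frac{\norm{p_t}_2^2}{\norm{p_t}_1}\ge\frac{\norm{p_t}_2}{\sqrt d}.
\]
Given the past, $\norm{p_t}_2^2$ is a chi-square variable with $q\ge d/2=2k$ degrees of freedom. The bound $\Pr(\chi_q^2\le\vartheta q)\le(e\vartheta)^{q/2}$, with $\vartheta=1/(8e)$, shows that $\ip{w_t,x}\ge1/7$ for all $t$ with probability at least $1-k8^{-k}\ge7/8$.

Each coordinate of $x$ is a sum of at most $J$ conditionally centered Gaussian increments of variance at most $1$. Hence $\norm{x}_\infty\le\sqrt{2J\ln(4n)}$ with probability at least $1/2$. When both events occur, the margin is at least $1/(7\sqrt{2J\ln(4n)})$. The claim follows from \eqref{eq:J}. \qed

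\end{document}
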